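# Nonconvergence of a conic trust region method for strongly convex bound constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zhao's nonmonotone conic trust region method with the undamped conic BFGS update used in its implementation. Its convergence theory assumes that the model matrices are bounded and uniformly positive definite. We show that without these assumptions the method can fail on strongly convex problems in two variables with condition number arbitrarily close to one. If the subproblems are solved exactly under a fraction-to-the-boundary rule with parameter $\theta<3/4$, the iterates converge to a non-KKT point of an explicit conic function from an open set of starting points. One additional monomial gives the same result for any $\theta<1$. A second construction gives, for every deterministic subproblem solver that attains a fixed fraction of the optimal model reduction, an objective with Lipschitz Hessian on which the method fails.

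The cause is the test $\rho_k>0$ on the discriminant of the conic interpolation. We replace it by $\rho_k>\tau\|s_k\|^m$, where $s_k$ is the step and $\tau>0$. For strongly convex objectives with locally Lipschitz Hessian, exact subproblem solutions and a radius that grows after very successful steps, we prove convergence when $m<6$ and show that it can fail when $m>6$. Under the same assumptions, the original test suffices if there are no bounds.

**Mathematics Subject Classification.** 65K05, 90C30, 90C53.

**Keywords.** Conic model, trust region, BFGS update, bound constrained optimization, counterexample.

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $l<u$, infinite bounds are allowed, and $f$ is smooth and strongly convex on $\Omega$. The solution $x^*$ is the only KKT point. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$.

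Conic models are due to Davidon [6] and Sorensen [17], and Di and Sun [7] brought them into trust region methods. A conic model with matrix $B_k$ and horizontal vector $b_k$ predicts the reduction

$$\mathrm{Pred}_k(d)=-g_k^Tw-\tfrac12w^TB_kw,\qquad w=\frac{d}{1+b_k^Td}.\tag{1.2}$$

Zhao [20] combined this model with the scaling matrix $D_k$ of Coleman and Li [4], the nonmonotone rule of Gu and Mo [10], and a line search along rejected steps as in Nocedal and Yuan [14]. Theorem 3.11 of [20] states that $\liminf\|D_k^{1/2}g_k\|=0$. Among its hypotheses are that $b_k$ is bounded and that $B_k$ is bounded and uniformly positive definite. In the implementation [20, Sect. 4], $B_{k+1}$ is the BFGS update of $B_k$ with the pair $(s_k,y_k)$, where

$$\rho_k=(f_k-f_{k+1})^2-(g_k^Ts_k)(g_{k+1}^Ts_k),\tag{1.3}$$

$$\beta_k=\frac{f_k-f_{k+1}+\sqrt{\rho_k}}{-g_k^Ts_k},\qquad y_k=\beta_kg_{k+1}-\beta_k^3g_k,\tag{1.4}$$

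and $\beta_k$ is replaced by $1$ if $\rho_k\le0$. We ask whether, for this update, strong convexity can take the place of the hypotheses on $B_k$.

Earlier results suggest that it can. Powell [15] proved that BFGS with a Wolfe line search converges on smooth convex functions with bounded level sets, with no hypothesis on the matrices. Byrd, Nocedal and Yuan [2] extended this to the restricted Broyden class other than DFP. Ariyawansa and Begashaw [1] obtained an analogue for a family of collinear scaling methods with their own line search, on unconstrained uniformly convex problems. Trust region methods also tolerate linear growth of $\|B_k\|$; see Powell [16] and Diouane, Habiboullah and Orban [9].

The closest counterexamples that we know concern other settings. Those of Dai [5], Mascarenhas [12] and Diao [8] for BFGS are nonconvex, and that of Xie [19] is nonsmooth. Liu, Wang, Wen, Yuan and Zhang [11] showed that DFP with Wolfe steps can fail on a strongly convex function with Hölder continuous Hessian. They also showed that in two variables a Lipschitz Hessian prevents this. Wächter and Biegler [18] showed that interior methods can jam at a bound, on a problem with a nonlinear equality constraint.

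We prove that the answer to our question is negative, and we determine the order of the safeguard that is needed.

1. With exact subproblem solutions under a fraction-to-the-boundary rule, the method fails on an explicit strongly convex rational function, from an open set of starting points and with $B_0=I$ (Theorem 3.3). If the fraction is below $3/4$, the objective is itself a conic function. Every iteration is very successful, and $b_k$ stays small.
2. Every deterministic solver that attains a fixed fraction of the optimal model reduction fails on some separable strongly convex function with Lipschitz Hessian (Theorem 3.4).
3. Assume a locally Lipschitz Hessian, exact subproblem solutions and enlargement of the radius after very successful steps. Then the test $\rho_k>\tau\|s_k\|^m$ with $\tau>0$ guarantees convergence if $m<6$, and does not if $m>6$ (Corollary 4.5).

Under the assumptions in item 3, the method also converges with the ordinary BFGS update, and it converges with the original conic update if there are no bounds (Theorem 4.4). Thus the failure needs both the conic update and a bound.

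The mechanism is as follows. The discriminant $\rho_k$ vanishes when $f$ is linear-fractional along $s_k$. Near such a direction, $y_k$ can be almost orthogonal to $s_k$. The update then adds a very large rank-one term, which forces the next step to be almost parallel to $s_k$. A bound shortens these steps geometrically, so the iterates never leave the region where this happens.

Section 2 states the algorithm. Section 3 contains the counterexamples, and Section 4 the convergence results. Section 5 concludes.

## 2. The conic trust region method for bound constrained optimization

The matrix $D_k$ is diagonal. When $(g_k)_i\ne0$, its $i$th entry is the distance from $(x_k)_i$ to the bound towards which $-(g_k)_i$ points. When $(g_k)_i=0$, it is the distance to the nearer bound. An infinite distance is replaced by $1$. As in [20], the trust region is

$$T_k=\{d\mid\|S_kd\|\le\Delta_k\},\qquad S_k=I\ \text{ or }\ S_k=D_k^{-1/2}.$$

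All our results hold for both choices of $S_k$.

The iterates must stay in $\operatorname{int}\Omega$, so we consider two kinds of step rule.

- *The exact rule* with parameter $\theta\in(0,1)$: $d_k$ maximizes $\mathrm{Pred}_k$ over $T_k\cap\theta(\Omega-x_k)$.
- *A $\kappa$-accurate rule*, $\kappa\in(0,1)$: $d_k\in T_k$, $x_k+d_k\in\operatorname{int}\Omega$, and $\mathrm{Pred}_k(d_k)\ge\kappa\,\mathrm{Pred}_k(d)$ for all $d\in T_k\cap(\Omega-x_k)$.

### 2.1. Algorithm

**Algorithm 2.1.**

**Step 0.** Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_3$, $0<\gamma<\min\{1/2,1-\eta_2\}$, $\delta,\lambda,\bar\mu\in(0,1)$, $\tau\in[0,\infty]$ and $m>0$. Take $x_0\in\operatorname{int}\Omega$, $B_0\succ0$ and $0<\Delta_0\le\Delta_{\max}$. Put $b_0=0$, $E_0=f_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise compute $d_k$ by the step rule, and put
$$R_k=\frac{E_k-f(x_k+d_k)}{\mathrm{Pred}_k(d_k)}.$$

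**Step 2.** If $R_k\ge\eta_1$, put $\alpha_k=1$. Otherwise let $\alpha_k$ be the first of $1,\lambda,\lambda^2,\dots$ with $f(x_k+\alpha_kd_k)\le E_k+\delta\alpha_kg_k^Td_k$. Put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** If $R_k>\eta_2$, call the iteration *very successful* and choose $\Delta_{k+1}\in[\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}]$. Otherwise choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\Delta_k]$. Put $E_{k+1}=\mu_kE_k+(1-\mu_k)f_{k+1}$ with $\mu_k\in[0,\bar\mu]$.

**Step 4.** If
$$\rho_k>\tau\|s_k\|^m,\tag{2.1}$$
define $\beta_k$ by (1.4). Otherwise put $\beta_k=1$. With $y_k$ as in (1.4), put
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad b_{k+1}=\sigma_k\frac{\beta_k-1}{g_k^Ts_k}\,g_k,\tag{2.2}$$
except that $B_{k+1}=B_k$ if $s_k^Ty_k\le0$. Here $\sigma_k\in[-1,1]$ is chosen so that $|b_{k+1}^Td|\le\gamma$ on $T_{k+1}$. Increase $k$ and return to Step 1.

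**Remarks.**

(1) The formulas of [20, Sect. 4] are the case $\tau=0$, $\sigma_k=1$. The sign $\sigma_k=-1$ is the one for which the new model interpolates at $x_k$. The restriction on $\sigma_k$ plays the role of condition (2.18) in [20]. In our counterexamples every $\sigma_k\in[-1,1]$ is admissible. The choice $\tau=\infty$ gives quadratic models with the ordinary BFGS update.

(2) Zhao allows any step that attains a fraction of the reduction at a feasible Cauchy point. Every $\kappa$-accurate rule does so. The exact rule is $\theta/2$-accurate. Indeed, replacing $d$ by $\theta d$ multiplies $w$ by $\theta(1+b_k^Td)/(1+\theta b_k^Td)\in[\theta/2,1]$, and (1.2) is concave in $w$.

(3) The backtracking search in [20] also imposes a curvature condition. For convex $f$, that condition is preserved when the step is lengthened. Hence, whenever that search terminates, it returns our $\alpha_k$. Our counterexamples never call the line search.

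(4) By induction, $B_k\succ0$, $\mathrm{Pred}_k(d_k)>0$, $g_k^Td_k<0$ and $f_{k+1}\le E_{k+1}\le E_k$.

### 2.2. Identities for the update

Define
$$\nu_k=f_{k+1}-f_k-g_k^Ts_k,\qquad e_k=\tfrac12(g_k+g_{k+1})^Ts_k-(f_{k+1}-f_k).$$
Strong convexity gives $\nu_k>0$. The number $e_k$ is the error of the trapezoidal rule, and it vanishes for quadratic $f$.

**Lemma 2.2.** *We have $\rho_k=\nu_k^2-2(g_k^Ts_k)e_k$. If (2.1) holds, then*
$$\beta_k-1=\frac{\sqrt{\rho_k}-\nu_k}{-g_k^Ts_k}=\frac{2e_k}{\sqrt{\rho_k}+\nu_k},\qquad s_k^Ty_k=2\beta_k^2\sqrt{\rho_k}.$$

*Proof.* Drop the index, and put $a=-g_k^Ts_k$, $a'=g_{k+1}^Ts_k$ and $G=f_k-f_{k+1}$. Then $\nu=a-G$ and $2e=2G-a+a'$, so $\nu^2+2ae=G^2+aa'=\rho$. The formulas for $\beta-1$ follow from this and from $a\beta=G+\sqrt\rho$. Finally,
$$s^Ty=\beta(a'+\beta^2a)=\frac\beta a\left(\rho-G^2+(G+\sqrt\rho)^2\right)=2\beta^2\sqrt\rho.\qquad\square$$

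## 3. Nonconvergence analysis

In this section $n=2$ and $x=(\xi,z)^T$. We take $B_0=I$ and $\Delta_0=5$, as in the experiments of [20]. Parameters that are not mentioned are arbitrary and fixed.

### 3.1. Failure from an open set of starting points

We use $\tau=0$ and the exact rule. Put $r=1-\theta$, $\ell=5/\theta$ and $\Omega=[-\ell,\ell]\times[0,\ell]$. For a constant $\omega\le0$ and a small $\varepsilon>0$, let

$$f(x)=\frac{2z-\xi}{1+\varepsilon(2\xi-z)}+\frac{5\varepsilon}2\left(\frac{\xi+z}{1+\varepsilon(2\xi-z)}\right)^2+\omega\varepsilon^6z^7.\tag{3.1}$$

For $\omega=0$ this is a conic function whose matrix has rank one. We write
$$\bar g=(-1,2)^T,\quad h=(2,-1)^T,\quad v=(1,1)^T,\quad\bar s=(1,-1)^T,$$
$$N(x)=1+\varepsilon h^Tx,\qquad X(x)=v^Tx/N(x).$$
Since $5vv^T-\bar gh^T-h\bar g^T=9I$, we have, uniformly on $\Omega$,

$$\nabla f=\bar g+O(\varepsilon),\qquad\nabla^2f=\varepsilon\,(9I+O(\varepsilon)).\tag{3.2}$$

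Thus $f$ is strongly convex with condition number $1+O(\varepsilon)$, the solution is $x^*=(\ell,0)^T$, and $D_k=\operatorname{diag}(\ell-\xi_k,z_k)$. Direct substitution gives

$$N(x')\,(X(x')-X(x))=(v-\varepsilon X(x)h)^T(x'-x).\tag{3.3}$$

Define
$$A=\frac{81r^2}{10},\qquad P=7\theta(1+r^6)-2(1-r^7),\qquad q=-\frac{3\omega P}{\theta^7A^2}.$$
The trapezoidal rule overestimates $\int_r^17t^6\,dt$, so $P>0$ and $q\ge0$.

Put $\zeta_k=\theta z_k$, and define $\psi_k$ by

$$X(x_{k+1})-X(x_k)=-\tfrac95\,r\varepsilon\zeta_k^2\,\psi_k.\tag{3.4}$$

Fix a compact interval $J\subset(0,\infty)$. We call $s_k$ *regular* if its second component is $-\zeta_k$ and $\psi_k\in J$. In this subsection $\varepsilon$ is sufficiently small. The constants in $O(\cdot)$ may depend on $\theta$, $\omega$ and $J$, but not on $\varepsilon$, $k$ or $x_0$.

We first describe the update after a regular step.

**Lemma 3.1.** *If $s_k$ is regular, then $\rho_k>0$, $b_{k+1}=O(\varepsilon)$, and*
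$$s_k=\zeta_k(\bar s+O(\varepsilon)),\qquad y_k=\varepsilon\zeta_k(3v+O(\varepsilon)),$$
$$s_k^Ty_k=2A\varepsilon^3\zeta_k^4\sqrt{\psi_k^4+q}\;(1+O(\varepsilon)).$$

*Proof.* Write $\zeta=\zeta_k$. The formula for $s_k$ follows from (3.3) and (3.4).

Suppose first that $\omega=0$. The map $x\mapsto x/N(x)$ sends $x_k+ts_k$ to the point with parameter
$$\varphi(t)=\frac{tN(x_{k+1})}{(1-t)N(x_k)+tN(x_{k+1})}$$
on the segment between the images of $x_k$ and $x_{k+1}$. Hence $f(x_k+ts_k)=Q(\varphi(t))$, where $Q$ is a quadratic polynomial with leading coefficient
$$\tfrac{5\varepsilon}2\,(X(x_{k+1})-X(x_k))^2=A\varepsilon^3\zeta^4\psi_k^2.$$
Since $\varphi'(0)\varphi'(1)=1$, the discriminant is $(Q(1)-Q(0))^2-Q'(0)Q'(1)$. This equals the square of the leading coefficient.

For general $\omega$, the function $V(t)=\omega\varepsilon^6(z_k-t\zeta)^7$ is added along the segment. The increment and the two end slopes of $Q\circ\varphi$ all equal $-3\zeta(1+O(\varepsilon))$. The discriminant therefore changes by
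$$-3\zeta\,\big[2V(1)-2V(0)-V'(0)-V'(1)\big]+O(\varepsilon^7\zeta^8)=-3\zeta\,\omega\varepsilon^6z_k^7P+O(\varepsilon^7\zeta^8).$$
Consequently
$$\rho_k=A^2\varepsilon^6\zeta^8\,(\psi_k^4+q+O(\varepsilon))>0.$$

By (3.2), $\nu_k=9\varepsilon\zeta^2(1+O(\varepsilon))$ and $-g_k^Ts_k=3\zeta(1+O(\varepsilon))$. Lemma 2.2 gives $\beta_k=1-3\varepsilon\zeta(1+O(\varepsilon))$, and with it the claims on $s_k^Ty_k$ and $b_{k+1}$. Finally,
$$y_k=\beta_k\big[g_{k+1}-g_k+(1-\beta_k^2)g_k\big]=\varepsilon\zeta\,(9\bar s+6\bar g+O(\varepsilon)),$$
and $9\bar s+6\bar g=3v$. $\square$

We start from the set
$$U_0=\{x\mid|\xi|<1,\ 1/2\le\theta z\le3/2\}.$$
The following observation will show that only the bound $z\ge0$ restricts the steps:

$$|\xi_k|\le3/\theta,\quad\zeta_k\le3/2,\quad|t|\le2,\quad\Delta_k\ge5\quad\Longrightarrow\quad(t,-\zeta_k)^T\in T_k\cap\theta(\Omega-x_k).\tag{3.5}$$

Indeed, $\theta(\ell-|\xi_k|)\ge2$, and for either choice of $S_k$ the squared scaled norm of this vector is at most $4+9/4$.

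We must also control the information that the update retains. In the plane,
$$B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}=\pi_k\,s_k^\perp(s_k^\perp)^T,\qquad\pi_k=\frac{\|s_k\|^2\det B_k}{s_k^TB_ks_k},$$
where $s_k^\perp$ is a unit normal to $s_k$. Here $\pi_0=1$. When $s_k^Ty_k>0$, we have $\det B_{k+1}=\pi_k\,s_k^Ty_k/\|s_k\|^2$.

The next lemma reduces the algorithm to a scalar recurrence.

**Lemma 3.2.** *Let $x_0\in U_0$. Suppose that iterations $0,\dots,k$ are very successful with regular steps, and that $\pi_k\le1$. Then iteration $k+1$ is very successful, the second component of $s_{k+1}$ is $-\zeta_{k+1}$, $\pi_{k+1}\le1$, and*

$$\psi_{k+1}=\Psi(\psi_k)+O(\varepsilon),\qquad\Psi(\psi)=\frac{\psi-\sqrt{\psi^4+q}}r.\tag{3.6}$$

*Proof.* We have $z_j=r^jz_0$ for $j\le k+1$, and $\Delta_{k+1}\ge5$. Since $\sum_{j\le k}\zeta_j\le z_0\le3/(2\theta)$, Lemma 3.1 gives

$$-1<\xi_{k+1}\le1+2/\theta\le3/\theta.\tag{3.7}$$

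Write $s,y,\zeta,\psi$ for the quantities with index $k$, and $g,B,b$ for those with index $k+1$. In the variable $w$ of (1.2), the constraint that the second component of $d$ is at least $-r\zeta$ becomes
$$\bar n^Tw\ge-r\zeta,\qquad\bar n=(0,1)^T-r\zeta b.$$
We minimize $g^Tw+\frac12w^TBw$ over this half-plane.

Let $\bar t=(1,O(\varepsilon))^T$ be orthogonal to $\bar n$, and put
$$w=\lambda_1s+\lambda_2\bar t,\qquad\lambda_1=-\frac{r\zeta}{\bar n^Ts},\qquad\lambda_2=-\frac{\bar t^T(g+\lambda_1y)}{\bar t^TB\bar t}.$$
By Lemma 3.1 and $\pi_k\le1$,

$$\bar t^TB\bar t=\frac{(\bar t^Ty)^2}{s^Ty}+O(1)=\frac{5\,(1+O(\varepsilon))}{9r^2\varepsilon\zeta^2\sqrt{\psi^4+q}}.\tag{3.8}$$

Therefore
$$\lambda_1=r+O(\varepsilon),\qquad\lambda_2=\tfrac95r^2\varepsilon\zeta^2\big(\sqrt{\psi^4+q}+O(\varepsilon)\big),\qquad w=r\zeta(\bar s+O(\varepsilon)).$$

The point $w$ lies on the boundary of the half-plane. Since $Bs=y$, it satisfies $\bar t^T(g+Bw)=0$. Thus $g+Bw$ is a multiple of $\bar n$, and the multiplier is
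$$\frac{s^Tg+y^Tw}{s^T\bar n}=3+O(\varepsilon)>0.$$
So $w$ is the unique minimizer. The corresponding step $d=w/(1-b^Tw)$ has second component $-r\zeta=-\zeta_{k+1}$. It satisfies the remaining constraints by (3.5) and (3.7). Hence $d_{k+1}=d$.

The actual reduction $f_{k+1}-f(x_{k+1}+d)$ and the number $-g^Tw$ both equal $3r\zeta(1+O(\varepsilon))$. As $\mathrm{Pred}_{k+1}(d)\le-g^Tw$ and $E_{k+1}\ge f_{k+1}$, we get $R_{k+1}\ge1-O(\varepsilon)>\eta_2$.

The Cauchy–Schwarz inequality gives
$$(w^TBw)(\bar t^TB\bar t)\ge(\bar t^TBw)^2=(\bar t^Tg)^2\ge\tfrac12.$$
It follows that
$$\pi_{k+1}=\frac{\|w\|^2\det B}{w^TBw}\le2\pi_k\frac{\|w\|^2}{\|s\|^2}\,(s^Ty)(\bar t^TB\bar t)=O(\varepsilon^2)\le1.$$

Finally, apply (3.3) with $x=x_{k+1}$, once with $x'=x_k$ and once with $x'=x_{k+2}$. This gives
$$\begin{aligned}X(x_{k+2})-X(x_{k+1})&=(1+O(\varepsilon))\,\lambda_1\,(X(x_{k+1})-X(x_k))+(1+O(\varepsilon))\,\lambda_2\\&=-\tfrac95r^2\varepsilon\zeta^2\big(\psi-\sqrt{\psi^4+q}+O(\varepsilon)\big).\end{aligned}$$
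Division by $-\frac95r\varepsilon(r\zeta)^2$ yields (3.6). $\square$

For $\omega=0$, the map $\Psi(\psi)=\psi(1-\psi)/r$ is the logistic map with parameter $1/r$. This parameter is below $4$ exactly when $\theta<3/4$.

We call $x_0$ a *failing point* if every iteration is very successful, the iterates converge to a point other than $x^*$, and $\|D_k^{1/2}g_k\|\ge1$ for all $k$.

**Theorem 3.3.** *Apply Algorithm 2.1 to (3.1), with $\tau=0$, $B_0=I$, $\Delta_0=5$ and the exact rule with parameter $\theta$. The following statements hold for all sufficiently small $\varepsilon>0$.*

*(a) If $\theta<3/4$ and $\omega=0$, there is a nonempty open set of failing points.*

*(b) If $\theta\ge3/4$ and $\omega=-\theta^9(2\theta-1)A^2/(12P)$, there is a nonempty open set of failing points.*

*(c) If $\theta\ge3/4$, $\omega=0$ and $\sigma_k$ is a fixed constant, every line $\xi=\xi_0$ with $|\xi_0|<1$ contains a failing point.*

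*Along these runs $\sup_k\|b_k\|=O(\varepsilon)$, and $\|B_k\|$ grows at least as fast as a multiple of $r^{-2k}$.*

*Proof.* Let $x_0\in U_0$. The first model is separable, so (3.2) and (3.5) give $d_0=(1+O(\varepsilon),-\zeta_0)^T$. As in Lemma 3.2, $R_0\ge1-O(\varepsilon)>\eta_2$. The function
$$\psi_0=\frac{5\,(\zeta_0-1+O(\varepsilon))}{9r\varepsilon\zeta_0^2}$$
is continuous in $x_0$. It lies below $J$ when $\zeta_0=1/2$ and above $J$ when $\zeta_0=3/2$. If $J$ has interior points, the set
$$U=\{x_0\in\operatorname{int}U_0\mid\psi_0\in\operatorname{int}J\}$$
is therefore open and nonempty. If moreover $\Psi(J)\subset\operatorname{int}J$, Lemma 3.2 shows by induction that all steps from $x_0\in U$ are regular.

*Case (a).* Choose $j_2\in(\max\{1/2,1/(4r)\},1)$, then $0<j_1<\min\{\theta,\Psi(j_2)\}$, and let $J=[j_1,j_2]$. The maximum of $\Psi$ is $1/(4r)<j_2$. Also $\Psi$ is concave and exceeds $j_1$ at both ends of $J$. Hence $\Psi(J)\subset\operatorname{int}J$.

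*Case (b).* Here $q=\theta^2(2\theta-1)/4$. At $\psi_*=\sqrt{\theta/2}$ we have $\sqrt{\psi_*^4+q}=\theta\psi_*$. So $\Psi(\psi_*)=\psi_*$ and $\Psi'(\psi_*)=0$. A short interval $J$ centred at $\psi_*$ is mapped into its interior.

*Case (c).* Here $\Psi(\theta)=\theta$ and $\Psi'(\theta)=(1-2\theta)/r\le-2$. Choose a short interval $J=[j_1,j_2]$ centred at $\theta$, with $\Psi(j_1)>j_2$ and $\Psi(j_2)<j_1$. Fix $\xi_0$. There is a compact interval $I_0$ of values of $z_0$ that $\psi_0$ maps onto $J$.

Suppose that $\psi_0,\dots,\psi_k\in J$ on a compact interval $I_k$, and that $\psi_k(I_k)=J$. The formulas in the proof of Lemma 3.2 show that $\psi_{k+1}$ is continuous on $I_k$. By (3.6) it takes values on both sides of $J$. It therefore maps some compact subinterval $I_{k+1}$ onto $J$. For $z_0\in\bigcap_kI_k$, all steps are regular.

In each case all iterations are very successful, $z_k=r^kz_0$ and $\|s_k\|=O(r^k)$. By (3.7), the iterates converge to a point $(\xi_\infty,0)^T$ with $\xi_\infty\le3/\theta<\ell$, and
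$$\|D_k^{1/2}g_k\|^2\ge(2/\theta)(1-O(\varepsilon))\ge1.$$
The claims on $b_k$ and $B_k$ follow from Lemma 3.1 and (3.8). $\square$

These runs violate the hypotheses on $B_k$ in [20], so they do not contradict the theorem stated there. They show that its conclusion is false without such hypotheses, even for analytic strongly convex objectives and small horizontal vectors.

### 3.2. Failure of every accurate step rule

We next show that the failure is not peculiar to the exact rule. Call an implementation *deterministic* if all its choices are determined by its parameters, by $\Omega$ and $x_0$, and by the values and gradients of $f$ at the iterates and trial points generated so far. We construct $f$ while the method runs, in the manner of a resisting oracle [13]. As is usual in worst-case analysis [3], the prescribed data are joined by interpolation.

**Theorem 3.4.** *Let $\Omega=\mathbb R\times[0,\infty)$, $x_0=(0,1)^T$, $B_0=I$ and $\Delta_0=5$. Consider a deterministic implementation of Algorithm 2.1 with a $\kappa$-accurate rule. Suppose that either*

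*(i) $\tau=0$, or*

*(ii) $0<\tau<\infty$, $m>6$, and the rule ensures $d_k\in\theta(\Omega-x_k)$ for a fixed $\theta<1$.*

*Then for every $\bar\eta\in(0,1]$ there are $L>0$ and a separable function $f$ on $\mathbb R^2$, with Lipschitz Hessian and $LI\preceq\nabla^2f\preceq(1+\bar\eta)LI$, for which $x_0$ is a failing point.*

*Proof.* Put $p=2$ in case (i) and $p=(m-4)/2$ in case (ii), so that $p>1$. Let $M=12/\kappa$. We construct $f(x)=Q(x)+\Gamma(z)$, where
$$Q(x)=\Lambda\Big[-\xi+Mz+\frac\varepsilon2\big(\vartheta\xi^2+(z-1)^2\big)\Big].$$
Here $\varepsilon$ is small, $\Lambda\ge2$ and $\vartheta\in\{1,1+\bar\eta/2\}$. The function $\Gamma$ will vanish for $z\ge1$, and $\Gamma'$ will vanish at every $z_k$, so that $g_k=\nabla Q(x_k)$. The positive constants $c,C$ and those in $O(\cdot)$ do not depend on $\varepsilon$, $\Lambda$, $\vartheta$ or $k$.

*The first step.* The data at $x_0$ do not depend on $\vartheta$, so neither does $d_0$. Also $D_0=I$. Let $-\zeta_0$ be the second component of $d_0$. Comparison with the step $(0,-1)^T$ gives
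$$\Lambda(5+M\zeta_0)\ge\mathrm{Pred}_0(d_0)\ge\kappa(\Lambda M-\tfrac12).$$
Hence $\zeta_0\ge\kappa/2$, and $d_0=\zeta_0(\phi_0,-1)^T$ with $|\phi_0|\le10/\kappa\le M-2$. Since
$$(1+\bar\eta/2)(1-M\phi_0)-\big(1-M(1+\bar\eta/2)\phi_0\big)=\bar\eta/2,$$
we can choose $\vartheta$ so that $|1-M\vartheta\phi_0|\ge\bar\eta/5$.

We prove by induction that, for a constant $c_0\in(0,1)$,

$$d_k=\zeta_k(\phi_k,-1)^T,\qquad c_0z_k\le\zeta_k<z_k,\qquad|\phi_k-\phi_0|\le\sqrt\varepsilon,\qquad b_k=O(\varepsilon),\tag{3.9}$$

and that all earlier iterations are very successful. Assume this up to index $k$, and put $x_{k+1}=x_k+d_k$. The points $x_0,\dots,x_{k+1}$ lie in $[-M,M]\times(0,1]$. On this set $\nabla Q=\Lambda((-1,M)^T+O(\varepsilon))$, and therefore

$$\Lambda\zeta_k\le-\nabla Q(x)^Td_k\le C\Lambda\zeta_k.\tag{3.10}$$

*The next function value.* We prescribe

$$\rho_k=\big(\Lambda\varepsilon^4\zeta_k^2z_{k+1}^p\big)^2.\tag{3.11}$$

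By (1.3), this is achieved by making $f_k-f_{k+1}$ equal to
$$G_k=\big(\rho_k+(g_k^Td_k)(g_{k+1}^Td_k)\big)^{1/2}.$$
Let $\bar G_k=Q(x_k)-Q(x_{k+1})\ge\Lambda\zeta_k$ and $\bar\nu_k=\frac12d_k^T\nabla^2Q\,d_k=O(\Lambda\varepsilon\zeta_k^2)$. By Lemma 2.2, the discriminant of $Q$ along $d_k$ is $\bar\nu_k^2$. Hence

$$t_k:=\bar G_k-G_k=\frac{\bar\nu_k^2-\rho_k}{\bar G_k+G_k}=O(\Lambda\varepsilon^2\zeta_k^3).\tag{3.12}$$

Fix a smooth function $H$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define
$$\Gamma(z)=\Gamma(z_k)+t_k\,H\big((z_k-z)/\zeta_k\big),\qquad z_{k+1}\le z\le z_k.$$
This gives the required value and leaves all earlier data unchanged.

We have $G_k=-g_k^Td_k\,(1+O(\varepsilon))$ and $\mathrm{Pred}_k(d_k)\le-g_k^Td_k\,(1+O(\varepsilon))$. So iteration $k$ is very successful, and $s_k=d_k$.

In case (i) the test (2.1) holds. In case (ii) we have $z_{k+1}\ge(1-\theta)\zeta_k$, so $\rho_k\ge c\Lambda^2\varepsilon^8\|s_k\|^m$. We fix $\varepsilon$ first, and then $\Lambda$ so large that $c\Lambda^2\varepsilon^8>\tau$. Both choices depend only on the constants and can be made before the run. Then (2.1) holds in case (ii) as well.

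*The update.* Since $\nu_k=\bar\nu_k+t_k$, Lemma 2.2 gives $\beta_k=1+O(\varepsilon\zeta_k)$. Hence $b_{k+1}=O(\varepsilon)$. Moreover,
$$\det(g_k,y_k)=\beta_k\det(g_k,g_{k+1}-g_k)=\beta_k\Lambda^2\varepsilon\zeta_k\,(1-M\vartheta\phi_k+O(\varepsilon)).$$
Writing $z=z_{k+1}$, we conclude that

$$\|y_k\|\ge c\Lambda\varepsilon\zeta_k,\qquad0<s_k^Ty_k\le C\Lambda\varepsilon^4\zeta_k^2z^p.\tag{3.13}$$

*The next step.* The vector $d'=(z/M)(\phi_k,-1)^T$ belongs to $T_{k+1}\cap(\Omega-x_{k+1})$. As $B_{k+1}s_k=y_k$, we have $d'^TB_{k+1}d'=O(\Lambda\varepsilon^4z^2)$. By (3.10), $\mathrm{Pred}_{k+1}(d')\ge c\Lambda z$. Thus $d=d_{k+1}$ satisfies $\mathrm{Pred}_{k+1}(d)\ge\kappa c\Lambda z$. In view of (1.2), this implies
$$\|d\|\ge cz,\qquad\frac{(y_k^Td)^2}{s_k^Ty_k}\le d^TB_{k+1}d\le C\Lambda\|d\|.$$
Together with (3.13), these inequalities give
$$\frac{|y_k^Td|}{\|y_k\|\|d\|}\le C\varepsilon z^{(p-1)/2},\qquad\frac{|y_k^Ts_k|}{\|y_k\|\|s_k\|}\le C\varepsilon^3z^p.$$

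So $d$ and $s_k$ are almost orthogonal to the same vector in the plane. It follows that $d=\zeta_{k+1}(\phi_{k+1},-1)^T$ with
$$|\phi_{k+1}-\phi_k|\le C\varepsilon z_{k+1}^{(p-1)/2}.$$
Since $g_{k+1}^Td<0$, we have $\zeta_{k+1}>0$. The bound $\|d\|\ge cz$ and strict feasibility then give $c_0z\le\zeta_{k+1}<z$. None of the preceding constants depends on $c_0$, so one value $c_0\le\kappa/2$ serves for all $k$. Finally $z_j\le(1-c_0)^j$, and because $p>1$,
$$|\phi_{k+1}-\phi_0|\le C\varepsilon\sum_{j\ge1}(1-c_0)^{j(p-1)/2}\le\sqrt\varepsilon$$
for small $\varepsilon$. This completes the induction.

*Regularity.* The points $z_k$ decrease to $0$. By (3.12), on $[z_{k+1},z_k]$ we have $|\Gamma^{(j)}|\le C\Lambda\varepsilon^2\zeta_k^{3-j}$ for $j=1,2,3$. Extend $\Gamma$ to $z\le0$ by its limit at $0$. Then $\Gamma$ is $C^2$ with Lipschitz second derivative, and
$$\nabla^2f=\Lambda\varepsilon\operatorname{diag}(\vartheta,\,1+O(\varepsilon)).$$
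This gives the Hessian bounds.

The steps are summable, so the iterates converge. The variable $\xi$ is free, and the first component of $g_k$ is $-\Lambda(1+O(\varepsilon))\le-1$. Hence $\|D_k^{1/2}g_k\|\ge1$, and the limit is not $x^*$. $\square$

## 4. Convergence analysis

We now allow any dimension, any box and any initial data. We make two assumptions.

**(A1)** $f$ is twice continuously differentiable and strongly convex on $\Omega$, and $\nabla^2f$ is locally Lipschitz on $\Omega$.

**(A2)** The exact rule is used, and $\Delta_{k+1}=\min\{\gamma_3\Delta_k,\Delta_{\max}\}$ after each very successful iteration.

A finite run ends at $x^*$, so we consider infinite runs. By Remark (4), the iterates stay in a bounded level set. Hence $D_k$ is bounded, $\|d\|\le C\Delta_k$ on $T_k$, and all trial points lie in one compact convex subset of $\Omega$. In this section the positive constants $c,C$ may depend on the run, but not on $k$. We put $a_k=-g_k^Td_k>0$.

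The first lemma collects estimates that need no bound on $B_k$.

**Lemma 4.1.** *Under (A1) and (A2), the following statements hold.*

*(i) $ca_k\le\mathrm{Pred}_k(d_k)\le a_k/(1-\gamma)$ and $d_k^TB_kd_k\le Ca_k$.*

*(ii) $ca_k\le\|s_k\|\le C\Delta_k$. The sequence $f_k$ converges, $a_k\to0$ and $s_k\to0$.*

*(iii) $|\beta_k-1|\le C\|s_k\|$ and $\|y_k\|\le C\|s_k\|$. For large $k$, $s_k^Ty_k>0$.*

*(iv) For each $K>0$ and all large $k$, $\Delta_k\le Ka_k$ implies $\Delta_{k+1}=\gamma_3\Delta_k$.*

*Proof.* (i) The projective map $d\mapsto w$ sends $T_k\cap\theta(\Omega-x_k)$ onto a convex set $W_k$. The image $w_k$ of $d_k$ therefore satisfies

$$(g_k+B_kw_k)^T(w-w_k)\ge0\qquad\text{for all }w\in W_k.\tag{4.1}$$

Taking $w=0$ gives $w_k^TB_kw_k\le-g_k^Tw_k$. Both claims follow from (1.2) and $|b_k^Td_k|\le\gamma$.

(ii) Since $E_k\ge f_k$, the inequality in Step 2 holds for all $\alpha\le\min\{1,ca_k/\|d_k\|^2\}$. Thus $\alpha_k\ge c\min\{1,a_k/\|d_k\|^2\}$. As $a_k\le C\|d_k\|\le C$, we get $\|s_k\|\ge ca_k$ and $\alpha_k\ge ca_k$. In either branch of Step 2,
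$$E_k-E_{k+1}\ge(1-\bar\mu)(E_k-f_{k+1})\ge c\alpha_ka_k\ge ca_k^2.$$
The sequence $E_k$ is nonincreasing and bounded below. So $f_k$ converges, $\alpha_ka_k\to0$ and $a_k\to0$. Finally,
$$c\|s_k\|^2\le\nu_k=f_{k+1}-f_k+\alpha_ka_k\to0.$$

(iii) Assumption (A1) gives $|e_k|\le C\|s_k\|^3$ and $\nu_k\ge c\|s_k\|^2$. Lemma 2.2 then bounds $\beta_k-1$, and (1.4) bounds $y_k$. For large $k$ we have $\beta_k>0$. Then $s_k^Ty_k>0$ by Lemma 2.2 if (2.1) holds, and by strong convexity otherwise.

(iv) We have $E_k-f(x_k+d_k)\ge a_k-C\Delta_k^2\ge a_k(1-CK^2a_k)$. For large $k$, part (i) gives $R_k\ge(1-\gamma)(1-CK^2a_k)>\eta_2$. Also $\gamma_3\Delta_k\le\gamma_3Ka_k\le\Delta_{\max}$ for large $k$. $\square$

The next lemma is the main step. Its use of the trace of $B_k$ goes back to Powell [15]. We add a power of the radius to the trace.

**Lemma 4.2.** *Assume (A1) and (A2). Suppose that, for some $p\in(0,1)$ and all large $k$,*

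$$\frac{\|y_k\|^2}{s_k^Ty_k}\le C\|s_k\|^{-p}.\tag{4.2}$$

*Then $x_k\to x^*$.*

*Proof.* Suppose that $\liminf\|D_k^{1/2}g_k\|>0$, and let $k$ be large. For a small constant $c_1>0$, the step $-c_1\Delta_kD_kg_k$ lies in $T_k\cap\theta(\Omega-x_k)$. Its image $w$ satisfies $-g_k^Tw\ge c\Delta_k$. Substituting it in (4.1) gives
$$c\Delta_k\le Ca_k+C\Delta_k\|B_kd_k\|.$$
Hence there is a constant $K$ such that, for each large $k$, either $\Delta_k\le Ka_k$ or $\|B_kd_k\|\ge1/K$.

By (2.2), (4.2) and Lemma 4.1(ii),
$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k\le-\frac{\|B_kd_k\|^2}{d_k^TB_kd_k}+C_1a_k^{-p}$$
for a constant $C_1$. Define
$$\Phi_k=\operatorname{tr}B_k+C_2\Delta_k^{-p},\qquad C_2=\frac{C_1K^p+1}{1-\gamma_3^{-p}}.$$

*Case a: $\Delta_k\le Ka_k$.* By Lemma 4.1(iv),
$$\Phi_{k+1}-\Phi_k\le\big(C_1K^p-C_2(1-\gamma_3^{-p})\big)\Delta_k^{-p}=-\Delta_k^{-p}\le-(Ka_k)^{-p}.$$

*Case b: $\|B_kd_k\|\ge1/K$.* We have $d_k^TB_kd_k\le Ca_k$ and $\Delta_{k+1}\ge\gamma_1\Delta_k\ge ca_k$. Therefore
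$$\Phi_{k+1}-\Phi_k\le-ca_k^{-1}+Ca_k^{-p}.$$

Since $a_k\to0$ and $0<p<1$, both cases give $\Phi_{k+1}\le\Phi_k-1$ for large $k$. This contradicts $\Phi_k>0$.

Thus some subsequence converges to a point $\bar x$ while $D_k^{1/2}g_k\to0$ along it. If $\partial_if(\bar x)\ne0$, the $i$th entry of $D_k$ tends to zero along the subsequence. Then $\bar x_i$ equals the bound towards which $-\partial_if(\bar x)$ points. So $\bar x$ is a KKT point, that is, $\bar x=x^*$. Since $f_k$ converges, its limit is $f(x^*)$, and strong convexity gives $x_k\to x^*$. $\square$

The last lemma shows that the discriminant cannot degenerate when there are no bounds.

**Lemma 4.3.** *Assume (A1), (A2) and $\Omega=\mathbb R^n$. Then $\rho_k\ge c\|s_k\|^4$ for all large $k$.*

*Proof.* Here $S_k=D_k=I$. Put $\chi_k=a_k/\|d_k\|=-g_k^Ts_k/\|s_k\|$. Lemma 2.2 gives $\rho_k\ge(c-C\chi_k)\|s_k\|^4$, so it suffices to prove that $\chi_k\to0$.

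Fix $\chi>0$, and let $k$ be large with $\chi_k\ge\chi$. The constants below may depend on $\chi$. By Lemma 4.1(iii), $\|b_{k+1}\|\le C$ and $s_k^TB_{k+1}s_k=s_k^Ty_k\le C\|s_k\|^2$. Comparing $d_{k+1}$ with $ts_k/\|s_k\|$, we obtain

$$\mathrm{Pred}_{k+1}(d_{k+1})\ge t\,(\chi_k-C\|s_k\|)-C_3t^2,\qquad0<t\le\Delta_{k+1}.\tag{4.3}$$

For $t=\min\{\Delta_{k+1},\chi/(4C_3)\}$ and large $k$, the right side is at least $t\chi/2$. The left side is at most $2a_{k+1}$, which tends to zero. Hence $t=\Delta_{k+1}$ for large $k$. With Lemma 4.1(iv), this gives

$$\Delta_{k+1}\le4a_{k+1}/\chi,\qquad\Delta_{k+2}=\gamma_3\Delta_{k+1}.\tag{4.4}$$

The bound on $b_{k+1}$ also gives $\mathrm{Pred}_{k+1}(d_{k+1})\le\chi_{k+1}\Delta_{k+1}+C\Delta_{k+1}^2$. Combining this with (4.3), we get

$$\chi_{k+1}\ge\chi_k-C\|s_k\|-C\Delta_{k+1}.\tag{4.5}$$

Suppose now that $\chi_k\ge2\chi$ for arbitrarily large $k$. For such a $k$, let $j>k$ be the first index with $\chi_j<\chi$. It exists, since otherwise (4.4) would make the radii unbounded. By (4.4),
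$$\sum_{i=k+1}^j\Delta_i\le C\Delta_j\le Ca_j.$$
Summing (4.5) and using $\|s_i\|\le\Delta_i$, we find
$$\chi\le\chi_k-\chi_j\le C\|s_k\|+Ca_j.$$
This is impossible for large $k$. Since $\chi$ was arbitrary, $\chi_k\to0$. $\square$

**Theorem 4.4.** *Under (A1) and (A2), Algorithm 2.1 stops at $x^*$ or converges to $x^*$ in each of the following cases:*

*(a) $0<\tau<\infty$ and $m<6$;*

*(b) $\tau=\infty$, which is the ordinary BFGS update;*

*(c) $\Omega=\mathbb R^n$ or $n=1$, for any $\tau$, including $\tau=0$.*

*Proof.* We verify (4.2). If (2.1) fails, then $y_k=g_{k+1}-g_k$, and the left side of (4.2) is bounded by (A1). This settles (b). If (2.1) holds and $k$ is large, Lemmas 2.2 and 4.1(iii) give
$$\frac{\|y_k\|^2}{s_k^Ty_k}\le\frac{C\|s_k\|^2}{\sqrt{\rho_k}}.$$
In case (a) this is at most $C\|s_k\|^{2-m/2}$, so we may take $p=\max\{1/2,\,m/2-2\}<1$. If $\Omega=\mathbb R^n$, it is bounded by Lemma 4.3. If $n=1$, the left side equals $|y_k|/|s_k|\le C$. Lemma 4.2 now applies. $\square$

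The exact rule is $\theta/2$-accurate, and the functions of Theorem 3.4 satisfy (A1). The positive and negative results therefore apply to the same methods and the same class of problems.

**Corollary 4.5.** *Let $0<\tau<\infty$, and consider a deterministic implementation of Algorithm 2.1 that satisfies (A2), with $B_0=I$ and $\Delta_0=5$. If $m<6$, it stops at or converges to the solution of every problem satisfying (A1). If $m>6$, it converges to a non-KKT point on some problem satisfying (A1), with two variables and one bound.*

A choice $4<m<6$ also leaves the conic update in force near a solution with $\nabla f(x^*)=0$, which is the setting of the local analysis in [20]. Indeed, Lemma 2.2 gives $\rho_k\ge(c-C\|g_k\|)\|s_k\|^4$, so in that case (2.1) holds for all large $k$.

## 5. Conclusions

The convergence theorem of [20] cannot be freed from its hypotheses on $B_k$ by assuming strong convexity. With the update used in that paper and exact fraction-to-the-boundary steps, the method can fail from an open set of starting points on an analytic, almost perfectly conditioned problem in two variables. Under (A1) and (A2), the failure requires a bound, the conic update and at least two variables. Under the same assumptions, a discriminant test of order $m<6$ removes it, and a test of order $m>6$ does not.

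The endpoint $m=6$ remains open. We have not analysed the damped BFGS update that [20] mentions as an option. Nor have we analysed step rules that guarantee only a Cauchy reduction; in particular, Theorem 3.4 covers the dogleg solver of [21] only if that solver is $\kappa$-accurate. All results concern exact arithmetic, and the open sets constructed in Theorem 3.3 are strips of width $O(\varepsilon)$.
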